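\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\cV}{\mathcal V}\newcommand{\cE}{\mathcal E}
\newcommand{\cX}{\mathcal X}\newcommand{\cC}{\mathcal C}
\newcommand{\cP}{\mathcal P}\newcommand{\cQ}{\mathcal Q}
\newcommand{\cA}{\mathcal A}\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}\newcommand{\cZ}{\mathcal Z}
\newcommand{\cU}{\mathcal U}
\newcommand{\RR}{\mathbb R}\newcommand{\KK}{\mathbb K}
\newcommand{\FF}{\mathbb F}\newcommand{\DD}{\mathbb D}

\begin{document}

\title{Single module identifiability in linear dynamic networks through subspace-valued disconnecting sets}
\author{Claude}
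\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when one transfer function in a linear dynamic network is determined by the map from some excited signals to some measured signals. Shi, Cheng and Van den Hof gave four sufficient conditions for generic identifiability in terms of disconnecting sets. We replace them by one condition, in which the vertices carry subspaces of $\RR^N$. Already $N=1$ covers strictly more networks than the four conditions together, and each increase of $N$ covers more.

The condition has converses. For every graph and every choice of excited and measured vertices, with known modules absent or generic, its minimum-cut form is necessary and sufficient for the module to be computable by a rational formula that does not use commutativity. This is also equivalent to generic identifiability when the modules are arbitrary linear operators. For scalar time-invariant modules, its rank form is sufficient but not always necessary. It is necessary, with explicit subspaces, if competing models may have any order and the edges leaving unmeasured vertices, or those entering unexcited vertices, form a forest. The rank form is decidable without a prescribed bound on $N$, and in randomized polynomial time if the nonconstant entries of the measured map are algebraically independent.
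\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{nterconnected} systems are often modeled as networks whose vertices carry signals and whose edges carry transfer functions, called modules \cite{GW,VDHB}. In many experiments one module is of interest, and only some signals can be excited or measured. Whether the data determine that module is the question of identifiability \cite{WVD}. Identifiability is called generic if an exceptional set of models of measure zero is allowed.

When all vertices are excited, or all are measured, generic identifiability is characterized by vertex disjoint paths \cite{HGB,SCVfull}. For partial excitation and measurement, sufficient conditions were first obtained in \cite{BGH}. Shi, Cheng and Van den Hof \cite[Theorems 2--5]{SCV} then gave graphical conditions for a single module in a general topology, and these are the starting point of this paper. They distinguish four cases, according to the instrumentation at the two ends of the module, and in each case they require one suitable disconnecting set. Further sufficient conditions for acyclic networks appear in \cite{CSLV}.

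A second line of work concerns local identifiability. Legat and Hendrickx characterized it by a rank test \cite{LH20} and introduced a decoupled version of that test \cite{LH21}. An approach by Gr\"obner bases is given in \cite{HGA}. Local and global uniqueness coincide in separable networks \cite{LH23}, but Hansson has shown that they differ in general \cite{Han}. Thus the rank test does not certify uniqueness, while the disconnecting sets of \cite{SCV} certify it without a converse.

This paper extends disconnecting sets until a converse holds. The idea is to treat $N$ experiments jointly and to let a vertex block only some of their linear combinations. Section~\ref{sec:suff} gives the resulting sufficient condition, which strictly generalizes the four theorems of \cite{SCV}. Section~\ref{sec:nec} proves necessity in three settings:
\begin{itemize}
\item a single module in any graph, with operator modules and generic known modules (Theorem~\ref{th:op});
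\item all modules in any graph, with causal time-varying modules, complex gains and generic known modules (Theorem~\ref{th:tv});
\item a single scalar time-invariant module, with competitors of any order, under a forest condition that includes full measurement and full excitation (Theorem~\ref{th:forest}).
\end{itemize}
Section~\ref{sec:test} shows how to decide the condition for scalar modules. For algebraically independent data this takes randomized polynomial time. No bound on the degree of the identifying formula is imposed, in contrast to the search developed for structural equation models in \cite{HMS}. Section~\ref{sec:ind} gives the associated indirect identification method. Proofs are in the appendix.

\section{Preliminaries and problem formulation}

\subsection{Dynamic networks}

Let $(\cV,\cE)$ be a directed graph without self-loops, with excited vertices $\cX\subseteq\cV$ and measured vertices $\cC\subseteq\cV$. The network equation is
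\begin{equation}\label{eq:net}
w=Gw+Rr,
\end{equation}
where $R$ consists of the columns of the identity matrix indexed by $\cX$. The edge $(u,v)$ carries the module $G_{vu}$, and all other entries of $G$ are zero. Each module is either \emph{known} (and nonzero) or \emph{unknown}. Put
\[
T=(I-G)^{-1},\quad W=T_{\cV\cX},\quad S=T_{\cC\cV},\quad M=T_{\cC\cX}.
\]
The data provide $M$. For two networks $G$ and $G'$,
\begin{equation}\label{eq:diff}
M'-M=S'(G'-G)W .
\end{equation}

\begin{remark}\label{rem:noise}
The noise excitation of \cite{SCV} is included. Under the assumptions made there, \cite[Proposition 1]{SCV} reduces the data to the map from all external signals, including the noises, to the measured signals. Add a vertex for each external signal and place it in $\cX\cap\cC$. Also place in $\cX$ each internal vertex that is fed, through a known edge, by an external signal of out-degree one. The additional entries of $M$ are constants or known multiples of the original entries.
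\end{remark}

\subsection{Model sets and identifiability}

Unless stated otherwise, modules are scalar and time-invariant. Such a network is \emph{admissible} if $G$ is rational, proper and stable, $T$ is stable, and all principal minors of $I-G(\infty)$ are nonzero.

\begin{assumption}\label{as:par}
The model set consists of admissible networks and has an open parameter set. Each unknown module depends rationally and nontrivially on its own parameters.
\end{assumption}

\begin{definition}
The module $G_{ji}$ is \emph{generically identifiable} if, for almost all parameter values, every model in the set with the same $M$ has the same $G_{ji}$. It is so \emph{irrespective of orders} if the competing model may be any admissible network with the same graph and known modules.
\end{definition}

\subsection{Problem formulation}

An unknown edge $(i,j)$, the \emph{target}, is fixed. We seek one condition for identifiability of $G_{ji}$ that applies to all $\cX$ and $\cC$, and we ask in which settings it is necessary.

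\subsection{Notations and definitions}

The row $v$ and the column $v$ of a matrix $A$ are $A_{v*}$ and $A_{*v}$. The largest number of vertex disjoint paths from $\cA$ to $\cB$ is $b_{\cA\to\cB}$. For an unknown edge $(u,v)$, let $\delta_{uv}=1$ if it is the target and $\delta_{uv}=0$ otherwise. The letter $\Delta$ always denotes a matrix supported on the unknown entries of $G$.

Let $\KK=\RR(x)$, where $x$ lists the frequency variable $z$ and one indeterminate for each unknown module. Generic ranks are ranks over $\KK$. We say that the known modules are \emph{generic} if there are none, or if they are also treated as independent indeterminates. In that case $z$ is omitted from $x$.

The known modules are \emph{regular} if $T_{\cB\cA}$ has generic rank $b_{\cA\to\cB}$ for all $\cA,\cB$. Generic known modules are regular \cite{HGB}. So are those satisfying the structural rank assumption of \cite{SCV}, as recalled in the proof of Proposition~\ref{pr:incl}.

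Several arguments hold in any division ring $\DD$ that contains the modules, has $\RR$ in its center, and makes $I-G$ invertible. A row or column with $N$ entries in $\DD$ is said to lie in a subspace $U\subseteq\RR^N$ if it is a $\DD$-linear combination of vectors of $U$.

\section{Sufficient conditions}\label{sec:suff}

\subsection{Orthogonal covers}

By \eqref{eq:diff}, an error in $G_{vu}$ has no effect if the experiment makes $w_u$ zero, or if the chosen combination of sensors does not respond to $v$. With $N$ experiments and $N$ combinations of sensors there is a third possibility: the $N$ effects can cancel. This suggests the following definition.

\begin{definition}
An (orthogonal) \emph{cover of width $N$} consists of families $\mathbf F=(F_v)_{v\in\cV}$ and $\mathbf B=(B_v)_{v\in\cV}$ of subspaces of $\RR^N$ such that
\begin{enumerate}
\item $F_u\perp B_v$ for every unknown edge $(u,v)\ne(i,j)$;
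\item the inner product restricted to $B_j\times F_i$ has rank one.
\end{enumerate}
\end{definition}

Obtain $\mathbf F^0$ from $\mathbf F$ by replacing $F_i$ with its hyperplane $F_i^0=F_i\cap B_j^\perp$. Obtain $\mathbf B^0$ from $\mathbf B$ by replacing $B_j$ with $B_j^0=B_j\cap F_i^\perp$. Let $\rho_\cX(\mathbf F)$ and $\rho_\cC(\mathbf B)$ be the ranks of the right linear and left linear maps
\begin{align*}
\Phi\in\DD^{\cX\times N}&\mapsto\big((W\Phi)_{v*}\bmod F_v\big)_{v\in\cV},\\
\Psi\in\DD^{N\times\cC}&\mapsto\big((\Psi S)_{*v}\bmod B_v\big)_{v\in\cV},
\end{align*}
respectively. The cover is \emph{linked over $\DD$} if
\begin{equation}\label{eq:linked}
\rho_\cX(\mathbf F^0)=\rho_\cX(\mathbf F)+1,\quad
\rho_\cC(\mathbf B^0)=\rho_\cC(\mathbf B)+1 .
\end{equation}
Comparing kernels, this says that some $\Phi$ and $\Psi$ satisfy
\begin{align}
(W\Phi)_{v*}&\in F_v\ \ (v\in\cV),&(W\Phi)_{i*}&\notin F_i^0,\label{eq:fw}\\
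(\Psi S)_{*v}&\in B_v\ \ (v\in\cV),&(\Psi S)_{*j}&\notin B_j^0.\label{eq:bw}
\end{align}

\begin{theorem}\label{th:suff}
Under Assumption~\ref{as:par}, suppose that some cover is linked over $\KK$. Then $G_{ji}$ is a rational function of the entries of $M$ and the known modules, and it is generically identifiable irrespective of orders.
\end{theorem}

The following reformulation is the basis of the converses.

\begin{lemma}\label{le:tensor}
A cover of width $N$ linked over $\DD$ exists if and only if some $\Phi\in\DD^{\cX\times N}$ and $\Psi\in\DD^{N\times\cC}$ satisfy
\begin{equation}\label{eq:tensor}
\sum_{l=1}^N(\Psi S)_{lv}\otimes(W\Phi)_{ul}=\delta_{uv}\,1\otimes1
\end{equation}
in $\DD\otimes_\RR\DD$, for every unknown edge $(u,v)$.
\end{lemma}

For $\DD=\KK$, let $x'$ be a second copy of $x$, and call a polynomial \emph{split} if it has the form $p(x')q(x)$. Then $\KK\otimes_\RR\KK$ is the ring of rational functions with a split denominator. Let $J(x',x)$ have the entry $T_{cv}(x')T_{ur}(x)$ in row $(c,r)\in\cC\times\cX$ and in the column of the unknown edge $(u,v)$. This is the decoupled matrix of \cite{LH21}, where its generic rank is studied. Writing $\omega_{cr}=\sum_l\Psi_{lc}(x')\Phi_{rl}(x)$, we see that a cover of some width linked over $\KK$ exists exactly when
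\begin{equation}\label{eq:split}
\omega\,J(x',x)=\delta
\end{equation}
has a solution whose entries have split denominators.

\subsection{Width one: a path-based condition}

A cover of width one is specified by the sets $\cP=\{v:F_v=0\}$ and $\cQ=\{v:B_v=0\}$. The ranks in \eqref{eq:linked} are then ranks of submatrices of $T$, which gives the next result.

\begin{corollary}\label{co:one}
Under Assumption~\ref{as:par}, let the known modules be regular. Then $G_{ji}$ is generically identifiable if there are $\cP,\cQ\subseteq\cV$ such that
\begin{enumerate}
\item every unknown edge other than the target starts in $\cP$ or ends in $\cQ$;
\item $b_{\cX\to\cP\cup\{i\}}=b_{\cX\to\cP}+1$;
\item $b_{\cQ\cup\{j\}\to\cC}=b_{\cQ\to\cC}+1$.
\end{enumerate}
\end{corollary}

\begin{proposition}\label{pr:incl}
With the convention of Remark~\ref{rem:noise}, the hypotheses of each of Theorems 2--5 in \cite{SCV} imply regularity and conditions 1)--3) of Corollary~\ref{co:one}.
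\end{proposition}

The inclusion is strict, even without known modules.

\begin{example}
Take the unknown edges $(1,2)$, $(1,4)$, $(4,2)$, $(3,4)$ and $(4,3)$, with $\cX=\{1,3\}$, $\cC=\{1,2,3\}$ and target $(1,2)$. Corollary~\ref{co:one} applies with $\cP=\cQ=\{4\}$, and indeed
\[
G_{21}=M_{21}-M_{23}(M_{33}-1)^{-1}M_{31}.
\]
Theorems 3 and 5 of \cite{SCV} do not apply, since vertex $2$ is not excited. Theorem 2 there, and Theorem 4 if the sensor at vertex $1$ is discarded, force the disconnecting set $\{4\}$ and the use of both excitations. No measured vertex is then disconnected from the excitations, so their second condition fails.
\end{example}

\subsection{Larger widths}

No fixed width captures all networks covered by Theorem~\ref{th:suff}.

\begin{example}\label{ex:cycle}
Let $m\ge3$, with indices taken modulo $m$. Take excited vertices $a_1,\dots,a_m$, measured vertices $c_1,\dots,c_m$, and the target $(a_1,c_1)$. Add a vertex $h$ with all edges $(a_t,h)$ and $(h,c_s)$. Whenever $t\notin\{s,s+1\}$, add a path $a_t\to h_{st}\to c_s$ through a new vertex. All modules are unknown.

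Choose spanning families $(\varphi_t)$ and $(\psi_s)$ of $\RR^{m-1}$ such that $\psi_s^\top\varphi_t$ is $1$ for $t=s$, is $-1$ for $t=s+1$, and is $0$ otherwise. This is a rank factorization, and $\sum\varphi_t=\sum\psi_s=0$. Put
\[
F_{a_t}=F_{h_{st}}=\RR\varphi_t,\quad B_{c_s}=B_{h_{st}}=\RR\psi_s,
\]
put $F_h=B_h=0$, and let the remaining subspaces be $\RR^{m-1}$. This cover is linked, with $\Phi_{t*}=G_{ha_t}^{-1}\varphi_t^\top$ and $\Psi_{*s}=\psi_sG_{c_sh}^{-1}$. The target equals
\[
M_{11}-M_{12}M_{22}^{-1}M_{23}\cdots M_{m-1,m}M_{mm}^{-1}M_{m1},
\]
which comes from the cycle relation of rank-one matrix completion \cite{KTT}.

No smaller width suffices. Given a cover of width $N$ linked over $\KK$, multiply out \eqref{eq:tensor}. The matrix $\Omega=\Phi\Psi$ satisfies $W_{u*}\Omega S_{*v}=\delta_{uv}$. Hence $\Omega_{11}=1$, and the edges $(a_t,h_{st})$ give $\Omega_{ts}=0$ for $t\notin\{s,s+1\}$. The edges at $h$ show that the two remaining entries of any row or column are both zero or both nonzero. So all $2m$ of them are nonzero. The leading block of order $m-1$ is therefore triangular and invertible, and $N\ge m-1$.

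Every other module can be changed by rescaling the signal at $h$ or at some $h_{st}$. Thus applying the conditions of \cite{SCV} to one module after another does not reach the target either.
\end{example}

\section{Necessary and sufficient conditions}\label{sec:nec}

\subsection{Operator modules}

In this subsection the known modules are generic. Multivariable and time-varying modules do not commute, so we represent all modules by noncommuting symbols. A square matrix $\Pi$ of real polynomials in these symbols is \emph{nondegenerate} if it is invertible for some substitution of real square matrices. Invertibility of $\Pi$ takes the place of the usual requirement that a polynomial does not vanish.

\begin{definition}\label{de:op}
The module $G_{ji}$ is \emph{generically identifiable for operator modules} if some nondegenerate $\Pi$ has the following property. Take two networks on the given graph whose modules are linear operators on a common real vector space, with $I-G$ and $\Pi$ invertible for both. If their known modules and their $M$ agree, then their $G_{ji}$ agree.
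\end{definition}

A \emph{block-diagram formula} for $G_{ji}$ is an expression built from real constants, known modules and entries of $M$ by sums, products and inverses. It must be defined for some matrix modules, and it must return $G_{ji}$ for matrix modules of any size whenever it is defined.

To characterize both notions on the graph, we extend disconnecting sets to subspaces.

\begin{definition}
A \emph{subspace-valued disconnecting set} for $\mathbf F$ is a family of subspaces $U_v\subseteq F_v$. Its size is $\sum_v(\dim\hat U_v-\dim U_v)$, where
\[
\hat U_v=\begin{cases}\RR^N,&v\in\cX,\\ U_v+\sum_{(u,v)\in\cE}U_u,&v\notin\cX.\end{cases}
\]
The minimum size is $d_\cX(\mathbf F)$. The number $d_\cC(\mathbf B)$ is defined in the same way in the reversed graph, with $\cC$ in place of $\cX$.
\end{definition}

One may read $\hat U_v$ as the directions available at $v$ and $U_v$ as those allowed to pass. For $N=1$, the vertices with $U_v\ne\hat U_v$ form an ordinary disconnecting set, and Menger's theorem gives $d_\cX(\mathbf F)=b_{\cX\to\cP}$.

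\begin{theorem}\label{th:op}
For any graph, any $\cX$ and $\cC$, and generic known modules, the following are equivalent:
\begin{enumerate}
\item $G_{ji}$ is generically identifiable for operator modules;
\item $G_{ji}$ has a block-diagram formula;
\item some cover satisfies
\[
d_\cX(\mathbf F^0)=d_\cX(\mathbf F)+1,\quad d_\cC(\mathbf B^0)=d_\cC(\mathbf B)+1.
\]
\end{enumerate}
\end{theorem}

Condition 3) involves only the graph and real subspaces. At width one it is the condition of Corollary~\ref{co:one}. For generic known modules, the conditions of \cite{SCV} therefore imply 1) and 2), and covers supply exactly the cases that they miss. The proof of necessity uses operators on an infinite-dimensional space, and it gives no bound on the width.

For scalar networks, Theorem~\ref{th:suff} likewise contains every identification method that yields a block-diagram formula, however many intermediate steps it takes.

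\begin{proposition}\label{pr:scalar}
Let the known modules be generic. If $G_{ji}$ has a block-diagram formula that is defined for some scalar modules, then some cover is linked over $\KK$.
\end{proposition}

\subsection{Causal time-varying modules}

Let signals now be complex sequences on $t\ge0$, and let modules act by $(Gw)(t)=\sum_{s\le t}G(t,s)w(s)$. Write $x(t)$ for the vector of instantaneous gains $G_{vu}(t,t)$. The network is \emph{well-posed} if every $I-G(t,t)$ is invertible.

\begin{theorem}\label{th:tv}
For any graph, any $\cX$ and $\cC$, and generic known modules, the following are equivalent:
\begin{enumerate}
\item every unknown edge, taken as the target, has a cover linked over $\KK$;
\item there is a nonzero real polynomial $p$ such that every well-posed causal network with $p(x(t))\ne0$ for all $t$ is the only well-posed causal network with its graph, known modules and $M$.
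\end{enumerate}
\end{theorem}

\subsection{Scalar time-invariant modules}

Suppose that the edges leaving unmeasured vertices form a forest when directions are ignored, where two opposite edges count as a cycle. No search for a cover is then needed. Let the rows of a real matrix $Y$ be a basis of the solutions of
\[
y_u=\sum_{(u,v)\in\cE}y_v\qquad(u\notin\cC),
\]
and put
\begin{equation}\label{eq:canon}
B_v=\RR\,Y_{*v},\qquad F_u=\Big(\sum_vB_v\Big)^{\!\perp},
\end{equation}
where the last sum runs over the unknown edges $(u,v)\ne(i,j)$.

\begin{theorem}\label{th:forest}
Under Assumption~\ref{as:par} and this forest condition, with arbitrary known modules, the following are equivalent:
\begin{enumerate}
\item $G_{ji}$ is generically identifiable irrespective of orders;
\item over $\KK$, $S\Delta W=0$ implies $\Delta_{ji}=0$;
\item the subspaces \eqref{eq:canon} form a cover linked over $\KK$.
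\end{enumerate}
\end{theorem}

Condition 2) is the local rank condition of \cite{LH20}. By transposing the network as in \cite{CSLV}, the theorem also applies when the edges entering unexcited vertices form a forest. In particular, it applies to every network with at most one unmeasured or at most one unexcited vertex. For $\cC=\cV$ we can take $Y=I$, and with regular known modules 3) becomes the path condition of \cite{SCVfull}.

\begin{remark}\label{rem:gap}
Without the forest condition, covers are not necessary for scalar time-invariant networks. Take four disjoint unknown edges. Feed their inputs from two excited vertices, and connect their outputs to two measured vertices, all through generic known modules. Then $M=\sum_{k=1}^4\theta_ks_kw_k^\top$ with known $s_k,w_k\in\KK^2$, and this determines the unknown modules $\theta_k$. However, $J(x',x)$ is singular whenever the $s_k(x')$ and the $w_k(x)$ have the same cross-ratio. No nonzero split polynomial vanishes at all such pairs. Hence \eqref{eq:split} fails for some module, and by symmetry for all four.
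\end{remark}

\section{Verification of the conditions}\label{sec:test}

A given cover with rational bases is easy to check. Over $\KK$, the ranks in \eqref{eq:linked} can be evaluated at a random point. The numbers in Theorem~\ref{th:op} are obtained from noncommutative ranks, as its proof shows, and these are computable in deterministic polynomial time \cite{IQS}. Over $\KK$ one can also decide existence for all widths at once.

\begin{theorem}\label{th:test}
Let the known modules be generic, or be given by lists of rational coefficients.
\begin{enumerate}
\item It is decidable whether some cover is linked over $\KK$.
\item If the entries of $M$ that depend on unknown modules are algebraically independent over the field generated by $\RR(z)$ and the known modules, then this is decidable in randomized polynomial time with bounded error.
\end{enumerate}
\end{theorem}

The hypothesis in 2) says that the nonzero rows of the Jacobian $J(x,x)$ are independent. It holds in every locally identifiable network with $|\cC||\cX|$ unknown modules. This class contains the counterexamples of \cite{Han}, so the local test does not certify uniqueness in it, whereas a cover does.

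\section{Indirect identification method}\label{sec:ind}

A linked cover reduces identification to linear equations. Let $G^\bullet$ be the known part of $G$, and fix $\varphi\in F_i\setminus F_i^0$. With $e_j$ the $j$th unit column, consider the following system in $w\in\DD^{\cV\times N}$, $\Phi\in\DD^{\cX\times N}$ and $\gamma\in\DD$:
\begin{equation}\label{eq:sys}
\begin{gathered}
w_{\cC*}=M\Phi,\qquad w_{i*}-\varphi^\top\in F_i^0,\\
w_{v*}\in F_v\quad(v\in\cV),\\
\big[(I-G^\bullet)w-R\Phi-e_j\gamma\varphi^\top\big]_{v*}\in B_v^\perp\quad(v\in\cV).
\end{gathered}
\end{equation}
Its coefficients involve only $M$, known modules and real numbers.

\begin{proposition}\label{pr:sys}
If the cover is linked over $\DD$, then \eqref{eq:sys} is solvable, and every solution has $\gamma=G_{ji}$. Consequently, $G_{ji}$ lies in the division subring generated by $\RR$, the known modules and the entries of $M$.
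\end{proposition}

Elimination in \eqref{eq:sys} over $\KK$ gives a rational formula for $G_{ji}$. Inserting a consistent estimate of $M$ gives a consistent estimate of the module at each frequency where the formula is defined.

\section{Conclusion}

Allowing disconnecting sets to take subspaces as values unifies and strictly extends the four conditions of \cite{SCV}. With generic known modules, the extension characterizes block-diagram formulas and generic identifiability for operator modules in every graph. For scalar time-invariant modules and competitors of any order, it is exact under a forest condition, though not in general. We have not determined whether condition 3) of Theorem~\ref{th:op} is decidable, nor the complexity of finding a cover when the data satisfy algebraic relations.

\appendix

\section*{Proof of Lemma~\ref{le:tensor}}

Expand $(\Psi S)_{*v}=\sum_s\psi_s\alpha_s$ and $(W\Phi)_{u*}=\sum_t\beta_t\varphi_t^\top$, where $(\psi_s)$ and $(\varphi_t)$ are bases of real subspaces containing these vectors and $\alpha_s,\beta_t\in\DD$. The left side of \eqref{eq:tensor} equals
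\begin{equation}\label{eq:expand}
\sum_{s,t}(\psi_s^\top\varphi_t)\,\alpha_s\otimes\beta_t .
\end{equation}

Given a linked cover, take $\Phi,\Psi$ from \eqref{eq:fw} and \eqref{eq:bw}, and use bases of $B_v$ and $F_u$. Then \eqref{eq:expand} vanishes for every unknown edge other than the target. For the target, extend bases of $B_j^0$ and $F_i^0$ by vectors $\psi_1,\varphi_1$ with $\psi_1^\top\varphi_1=1$. The sum is $\alpha_1\otimes\beta_1$, and both factors are nonzero. Replacing $\Psi$ by $\alpha_1^{-1}\Psi$ and $\Phi$ by $\Phi\beta_1^{-1}$ gives \eqref{eq:tensor}.

Conversely, assume \eqref{eq:tensor}. Let $F_u$ and $B_v$ be the smallest real subspaces containing $(W\Phi)_{u*}$ and $(\Psi S)_{*v}$. By minimality, the $\alpha_s$ are independent over $\RR$, and so are the $\beta_t$. The tensor rank of \eqref{eq:expand} is therefore the rank of the matrix $(\psi_s^\top\varphi_t)$. It equals $\delta_{uv}$, so the subspaces form a cover. Minimality also gives \eqref{eq:fw} and \eqref{eq:bw}. \hfill$\square$

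\section*{Proofs of Proposition~\ref{pr:sys} and Theorem~\ref{th:suff}}

If $w$ satisfies $w_{v*}\in F_v$ for all $v$ and $w_{i*}-\varphi^\top\in F_i^0$, then the definition of a cover gives
\begin{equation}\label{eq:cancel}
\big[(G-G^\bullet)w-e_jG_{ji}\varphi^\top\big]_{v*}\in B_v^\perp\quad(v\in\cV).
\end{equation}
Take $\Phi$ from \eqref{eq:fw}, scaled on the right so that $w=W\Phi$ has $w_{i*}-\varphi^\top\in F_i^0$. Since $(I-G^\bullet)w-R\Phi=(G-G^\bullet)w$, the triple $(w,\Phi,G_{ji})$ solves \eqref{eq:sys}.

Now let $(w,\Phi,\gamma)$ be any solution, and put $\zeta=(I-G)w-R\Phi$. Then $S\zeta=w_{\cC*}-M\Phi=0$. By \eqref{eq:sys} and \eqref{eq:cancel}, row $v$ of $\zeta-e_j(\gamma-G_{ji})\varphi^\top$ lies in $B_v^\perp$. With $\Psi$ from \eqref{eq:bw}, expansion in real bases gives
\[
0=\sum_l(\Psi S\zeta)_{ll}=\big(\varphi^\top(\Psi S)_{*j}\big)(\gamma-G_{ji}).
\]
The first factor is nonzero, because $B_j^0=B_j\cap\varphi^\perp$. Hence $\gamma=G_{ji}$. Gaussian elimination solves a solvable system within the division ring generated by its coefficients. This proves Proposition~\ref{pr:sys}.

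For $\DD=\KK$ we obtain an identity $Q(M)G_{ji}=P(M)$, where the polynomials $P,Q$ have known coefficients and $Q(M)\ne0$ in $\KK$. It specializes to every network with $I-G$ invertible. So a network with $Q(M)\not\equiv0$ shares its $G_{ji}$ with every competitor that has the same $M$.

By Assumption~\ref{as:par}, the parameterized modules are nonconstant functions of disjoint sets of parameters. They are thus algebraically independent over $\RR(z)$. Hence $Q(M)$ is a nonzero rational function of $z$ and the parameters, and it vanishes identically in $z$ only on a parameter set of measure zero. \hfill$\square$

\section*{Proof of Proposition~\ref{pr:incl}}

\emph{Regularity.} It is assumed in \cite[Assumption 5]{SCV} that submatrices without unknown entries have rank equal to their structural rank. We show by induction that each square submatrix of $I-G$ with a perfect matching is nonsingular. If some perfect matching uses an unknown entry, the cofactor of that entry is nonzero by induction. Otherwise, the indecomposable diagonal blocks of the block triangular form have no unknown entries, and they are nonsingular by the assumption.

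By Jacobi's identity, a minor $\det T_{\cB\cA}$ is nonzero exactly when the complementary submatrix of $I-G$ is nonsingular. That submatrix has a perfect matching exactly when there are $|\cA|$ disjoint paths from $\cA$ to $\cB$. Regularity follows.

\emph{A common form of the four theorems.} Let $\bar\cX\subseteq\cX$, $\bar\cC\subseteq\cC$ and $\cD\subseteq\cV$. Let $\cA$ be the set of vertices reached from $\bar\cX$ by paths avoiding $\cD$. Call an edge $(u,v)$ \emph{harmless} if $u\notin\cA$, or if the edge is known and $u\in\cC$. Consider the conditions
\begin{itemize}
\item[(a)] $\bar\cC\cap\cA=\emptyset$, $b_{\bar\cX\to\cD\cup\{i\}}=|\cD|+1$ and $b_{\cD\to\bar\cC}=|\cD|$;
\item[(b)] $j\in\cC\cup\cD$, and all edges into $j$ other than the target are harmless;
\item[(c)] $i\in\cC$, or all edges into $i$ are harmless.
\end{itemize}
Theorem 2 of \cite{SCV} gives (a) and $i,j\in\cC$. An internal in-neighbor $u\ne i$ of $j$ is either disconnected from $\bar\cX$ or measured with a known edge to $j$. An external one is either outside $\bar\cX$, hence outside $\cA$, or has a known edge to $j$. So (b) and (c) hold.

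In Theorem 4 there, include the excitation of $i$ in $\bar\cX$. Conditions (a) and (b) follow as before. The internal in-neighbors of $i$ are disconnected from $\bar\cX$. Its external in-edges are known, since the noise model of \cite{SCV} feeds only measured vertices. So (c) holds.

Theorems 3 and 5 there give (a)--(c) in the reversed graph, with $\cX,\cC$ and $i,j$ interchanged. Indeed, both have $j\in\cX$, the former has $i\in\cX$, and the latter has $i\in\cD$. Each out-neighbor $v\ne j$ of $i$ is either disconnected from $\bar\cC$, or lies in $\cX$ with $(i,v)$ known. Corollary~\ref{co:one} is invariant under this reversal, so it suffices to derive its conditions from (a)--(c).

\emph{The cover.} By (a), $i\in\cA$, and so $j\in\cA\cup\cD$. Put $\cZ=\cV\setminus(\cA\cup\cD)$. No edge leads from $\cA$ to $\cZ$. Let $\cP=\cV\setminus\cA$. Let $\cQ$ be the complement of $\cZ\cup\{j\}$ if $i\in\cC$, and of $\cZ\cup\{i,j\}$ otherwise. Condition 1) follows from (b) and (c).

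By (a), some input supported on $\bar\cX$ gives a signal $w$ with $w_\cD=0$ and $w_i=1$. Then $(I-G)_{\cZ\cZ}w_\cZ=0$. Principal submatrices of $I-G$ are invertible, so $w_\cP=0$. This proves 2).

For 3), let $\xi$ be supported on $\cQ\cup\{j\}$, and suppose that $w=T\xi$ has $w_\cC=0$. We must show $\xi_j=0$. Change $w$ on $\cA$ to obtain $\tilde w$ with $[(I-G)\tilde w]_\cA=0$. The rows in $\cZ$ are unaffected and remain zero, so $\tilde w=T_{\cV\cD}\eta$ for some $\eta$. Since $T_{\bar\cC\cD}\eta=w_{\bar\cC}=0$, (a) gives $\eta=0$. Thus $w$ vanishes outside $\cA$, and hence at the start of every harmless edge. Now (b) gives $w_j=0$. Also (c) gives $w_i=0$, using $\xi_i=0$ when $i\notin\cC$. Therefore $\xi_j=w_j-\sum_uG_{ju}w_u=0$.

Finally, the vertices added for the signals $r$ can be deleted again. The vertices they feed lie in $\cX$, so \eqref{eq:fw} and \eqref{eq:bw} restrict to the remaining graph. \hfill$\square$

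\section*{Proof of Theorem~\ref{th:op}}

Let $\FF$ be the free skew field over $\RR$ on the module symbols. We use three standard facts.
\begin{itemize}
\item[(F1)] $\FF$ is a division ring, obtained from the free algebra by formally adjoining inverses of all nondegenerate matrices \cite[Ch.~7]{Cohn}.
\item[(F2)] A rational expression is defined in $\FF$ exactly when it is defined at some real matrices. Two such expressions are equal in $\FF$ exactly when they agree at all matrices where both are defined \cite{KVV}. The rank of a linear matrix over $\FF$ is the maximum of $\mathrm{rank}/k$ over all $k$ and all substitutions of $k\times k$ matrices \cite{IQS}.
\item[(F3)] For real matrices $A_l$ and distinct symbols $x_l$, the kernel of $\sum_lx_lA_l$ over $\FF$ has dimension $\max_U(\dim U-\dim\sum_lA_lU)$, where $U$ ranges over real subspaces \cite{FR,IQS}.
\end{itemize}

\emph{Step 1: over $\FF$, $\rho_\cX=d_\cX$ and $\rho_\cC=d_\cC$.} The map $\Phi\mapsto W\Phi$ is a bijection onto the solutions of $[(I-G)w]_{v*}=0$, $v\notin\cX$. Hence $N|\cX|-\rho_\cX(\mathbf F)$ is the dimension of the kernel of
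\[
(w_v)\in\bigoplus_vF_v\ \mapsto\ \Big(\mu_vw_v-\sum_uG_{vu}w_u\Big)_{v\notin\cX}
\]
with all $\mu_v=1$. Making the $\mu_v$ new symbols does not change the rank. Indeed, in (F2) we may take them invertible and divide them out of their block rows.

Each symbol now maps one block into one block. If $U\subseteq\bigoplus F_v$ has projections $U_v$, then the sum of images in (F3) is $\bigoplus_{v\notin\cX}\hat U_v$. Enlarging $U$ to $\bigoplus U_v$ leaves this sum unchanged. The kernel therefore has dimension
\[
\max\Big(\sum_v\dim U_v-\sum_{v\notin\cX}\dim\hat U_v\Big)=N|\cX|-d_\cX(\mathbf F).
\]
Transposition gives the claim for $\cC$. So condition 3) says that some cover is linked over $\FF$.

\emph{Step 2: 3) implies 2).} Apply Proposition~\ref{pr:sys} with $\DD=\FF$, and then (F2).

\emph{Step 3: 2) implies 1).} Let $\mathbb A_\Pi$ be the free algebra with an inverse of $\Pi$ adjoined, where $\Pi$ is nondegenerate and has $I-G$ as a diagonal summand. By (F1), $\FF$ is the direct limit of these rings. The formula involves finitely many inverses. Their defining identities, and the equality of the formula with $G_{ji}$, therefore hold in some $\mathbb A_\Pi$.

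Each operator network with $\Pi$ invertible defines a homomorphism on $\mathbb A_\Pi$. Two such homomorphisms that agree on $M$ and the known modules agree on every subexpression, and hence on $G_{ji}$.

\emph{Step 4: 1) implies 3).} We use a square-zero extension, a standard device in the theory of ring epimorphisms \cite{Sil}. Take the $\FF$-bimodule with one summand $\FF\otimes_\RR\FF$ for each unknown edge, and let $\Delta_{vu}$ be the generator $1\otimes1$ of that summand. Let $\mathcal N$ be its quotient by the sub-bimodule generated by the entries of $S\Delta W$. Make $\FF\oplus\mathcal N$ an algebra by setting $\mathcal N^2=0$, and let it act on itself by left multiplication.

Consider the networks $G$ and $G'=G+\Delta$ over this algebra. For both, $I-G$ and $\Pi$ are invertible, since they are invertible modulo $\mathcal N$. By \eqref{eq:diff}, $M'-M=S\Delta W=0$. Thus 1) gives $\Delta_{ji}=0$ in $\mathcal N$. Before passing to the quotient, this means that
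\[
\Delta_{ji}=\sum_{l=1}^N\Psi_{l*}\,S\Delta W\,\Phi_{*l}
\]
for some $N$, $\Psi$ and $\Phi$. Comparing summands gives \eqref{eq:tensor}. Lemma~\ref{le:tensor} and Step 1 now give 3). \hfill$\square$

\section*{Proof of Proposition~\ref{pr:scalar}}

As in the difference calculus of \cite{KVV}, substitute $2\times2$ upper triangular matrices for the modules. Take their diagonals from $x'$ and $x$ and their corners from $\Delta$. The formula is defined there for generic $x',x$, since invertibility depends only on the diagonals. The corners of the entries of $M$ form the matrix $S(x')\Delta W(x)$.

Write $\partial f$ for the corner of a subexpression $f$. Then
\begin{align*}
\partial(fg)&=f(x')\,\partial g+\partial f\,g(x),\\
\partial(f^{-1})&=-f(x')^{-1}\,\partial f\,f(x)^{-1}.
\end{align*}
By induction, each corner is a combination of the entries of $S(x')\Delta W(x)$ whose coefficients have split denominators. The corner of the whole formula is $\Delta_{ji}$. This solves \eqref{eq:split}. \hfill$\square$

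\section*{Proof of Theorem~\ref{th:tv}}

Assume 1). For each unknown module, take the identity $Q(M)G_{ji}=P(M)$ from the proof of Theorem~\ref{th:suff} and the matrices $\Phi,\Psi$ of Lemma~\ref{le:tensor}. Let $p$ be the product of $\det(I-G)$, the numerators of all $Q(M)$, and the denominators of all $\Phi$ and $\Psi$.

Let $G$ satisfy $p(x(t))\ne0$ for all $t$, and let $G'$ be a competitor. The matrix $M(t,t)$ is the map of the static network $G(t,t)$, so $G'(t,t)=G(t,t)$. If $\Delta=G'-G$ is nonzero, choose $(t,s)$ with $\Delta(t,s)\ne0$ and $t-s$ minimal. Entry $(t,s)$ of \eqref{eq:diff} reads
\[
S(x(t))\,\Delta(t,s)\,W(x(s))=0 .
\]
Evaluating \eqref{eq:split} at $(x(t),x(s))$ for every target gives $\Delta(t,s)=0$, a contradiction.

Assume 2), and include $\det(I-G)$ as a factor of $p$. We use the link between injectivity and triangular perturbations familiar from \cite{Pas}. Let $x',x$ be complex points with $p(x')p(x)\ne0$, and suppose that $S(x')\Delta W(x)=0$. Take the memoryless network with gains $x$ at time $0$ and $x'$ afterwards. By \eqref{eq:diff}, adding the term $G(1,0)=\Delta$ leaves $M$ unchanged. Hence $\Delta=0$.

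Thus $J(x',x)$ has full column rank wherever $p(x')p(x)\ne0$. By the Nullstellensatz, its maximal minors generate the unit ideal of $\RR[x',x,(p(x')p(x))^{-1}]$. Combining the corresponding adjugates gives a left inverse of $J$ over this ring. Its rows solve \eqref{eq:split} for all targets. \hfill$\square$

\section*{Proof of Theorem~\ref{th:forest}}

Theorem~\ref{th:suff} shows that 3) implies 1). Put $\cU=\cV\setminus\cC$ and $K=(I-G)_{\cV\cU}$, so that $\ker S=\operatorname{im}K$.

\emph{2) implies 3).} On a forest we can choose nonzero $\lambda_v\in\KK$ with $\lambda_v=G_{vu}\lambda_u$ for every edge $(u,v)$ leaving $\cU$. With $\Lambda=\operatorname{diag}(\lambda_v)$, we have $K=\Lambda K_0\Lambda_{\cU\cU}^{-1}$, where $K_0$ is obtained from $K$ by setting all its modules to $1$. The rows of $Y$ are a basis of the left kernel of $K_0$. Therefore $S=AY\Lambda^{-1}$ for an invertible matrix $A$ over $\KK$.

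By 2) and linear duality, some $\Omega\in\KK^{\cX\times\cC}$ satisfies $W_{u*}\Omega S_{*v}=\delta_{uv}$ on the unknown edges. With $\Phi=\Omega A$, this becomes
\[
(W\Phi)_{u*}Y_{*v}=\delta_{uv}\lambda_v .
\]
Hence $(W\Phi)_{u*}\in F_u$ for all $u$, while $(W\Phi)_{i*}$ is not orthogonal to the line $B_j$. So \eqref{eq:canon} is a cover, \eqref{eq:fw} holds, and $B_j^0=0$. The choice $\Psi=A^{-1}$ gives $(\Psi S)_{*v}=Y_{*v}/\lambda_v$, which proves \eqref{eq:bw}.

\emph{1) implies 2).} Suppose that $S\Delta W=0$ with $\Delta_{ji}\ne0$. For almost all parameter values, this specializes to a relation over $\RR(z)$ in which $\Delta_{ji}$ and all modules are nonzero. Write $\Delta W=KZ$. On the forest, choose $\sigma_v\in\RR(z)$ with
\[
\sigma_u-\sigma_v=\Delta_{vu}/G_{vu}
\]
for every edge $(u,v)$ leaving $\cU$. For a scalar $\varepsilon(z)$, put
\[
\Sigma=\operatorname{diag}(1+\varepsilon\sigma_v),\qquad G'=G+\varepsilon\Sigma^{-1}\Delta .
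\]
On the forest edges, $G'_{vu}=G_{vu}\Sigma_{uu}/\Sigma_{vv}$. Thus $K'=\Sigma^{-1}K\Sigma_{\cU\cU}$. Since $S'K'=0$, \eqref{eq:diff} gives
\[
M'-M=\varepsilon S'\Sigma^{-1}KZ=0 .
\]

Take $\varepsilon=\varepsilon_0q(z)z^{-k}$, where $q$ is a common denominator of $\Delta$ and the $\sigma_v$, $k$ is large, and $\varepsilon_0\ne0$ is small. Then $G'-G$ is strictly proper, stable and arbitrarily small in the $H_\infty$ norm. By the small gain theorem $G'$ is admissible. It has the same known modules as $G$, and $G'_{ji}\ne G_{ji}$. So 1) fails. \hfill$\square$

\section*{Proof of Theorem~\ref{th:test}}

1) Multiply $J$ by a split polynomial to clear its denominators. Let $\mathfrak a$ be the ideal of all $f\in\mathbb Q[x',x]$ for which $f\delta$ lies in the polynomial row module of $J$. By \eqref{eq:split}, a linked cover exists exactly when $\mathfrak a$, extended to $\RR$, contains a nonzero split polynomial.

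This happens exactly when no irreducible component of the complex zero set of $\mathfrak a$ projects densely to both the $x'$-space and the $x$-space. Indeed, if a split polynomial vanishes on a component, so does one of its two factors. Conversely, suppose that on each component some nonzero real polynomial in $x'$ alone or in $x$ alone vanishes. By the Nullstellensatz, a power of their product lies in the ideal. The ideal, its components and their projections are computable by Gr\"obner bases.

2) The matrices $J(x',x)$ and $J(x,x)$ have the same zero rows. Delete these rows. The remaining rows are independent, so \eqref{eq:split} has at most one rational solution. We must decide whether it exists and whether the reduced denominator $Q(x',x)$ of each entry is split.

Introduce vectors of indeterminates $\alpha,\beta,\alpha',\beta'$, let $\mathbb L$ be the field they generate over $\mathbb Q$, and substitute
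\[
x'=\alpha'+s\beta',\qquad x=\alpha+t\beta .
\]
This substitution is induced by an automorphism of $\mathbb Q[\alpha,\beta,\alpha',\beta',s,t]$. It therefore preserves solvability, and coprime polynomials remain coprime in $\mathbb L[s,t]$. So the image $\tilde Q(s,t)$ of $Q$ is the reduced denominator of the substituted entry, up to a factor in $\mathbb L$.

If $Q$ is split, then $\tilde Q$ is split in $s,t$. Conversely, if $\tilde Q$ is split, then $\tilde Q(0,0)\tilde Q(1,1)=\tilde Q(0,1)\tilde Q(1,0)$. This is the polynomial identity
\[
Q(x',x)Q(y',y)=Q(x',y)Q(y',x).
\]
Fixing $y',y$ with $Q(y',y)\ne0$ shows that $Q$ is split. Finally, $\tilde Q$ is split exactly when its coefficient matrix has rank one.

By Cramer's rule, all degrees in $s,t$ are polynomial in the input length. Determinants, interpolation and bivariate greatest common divisors thus carry out the test with polynomially many operations and zero tests in $\mathbb L$. Store the elements of $\mathbb L$ as arithmetic circuits. Each zero test is then an identity test for a circuit of polynomial size, which takes randomized polynomial time \cite{IM}. Repetition makes the total error probability smaller than $1/3$. \hfill$\square$

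\end{document}
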